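# Convex min-min problems with a low-dimensional block: a randomized method with additive oracle complexity in $\widetilde O(n+d^2)$ bits of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a jointly convex Lipschitz function $F(x,y)$ over compact convex sets, where $x\in\mathbb R^d$ and $y\in\mathbb R^n$. The function is $L$-smooth in $y$ and grows quadratically in $y$, with constant $\mu$, away from a minimizer. Nesting the fast gradient method inside a cutting-plane method takes $\widetilde O(d\sqrt{L/\mu})$ gradients and stores $O(n+d^2)$ numbers. We show that the product can be replaced by a sum in essentially the same memory. Our randomized method needs $\widetilde O(d)$ subgradients in $x$ and $\widetilde O(d+\sqrt{L/\mu})$ gradients in $y$. Between oracle calls it keeps $\widetilde O(n+d^2)$ bits, its random seed included. At high accuracy and for large $n$, both the total number of calls and the memory are nearly optimal. The method runs the center of gravity method on short sketches of the gradients, while a single vector in $\mathbb R^n$ follows the center. For an average of $m$ functions, the number of component gradients in $y$ becomes $\widetilde O(md+\sqrt{mL/\mu})$.

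## 1. Introduction

Cutting-plane methods need no smoothness, but their memory is quadratic in the dimension. Accelerated gradient methods need smoothness and store only a few vectors. Gladin, Alkousa and Gasnikov [1] studied a problem that calls for both:
$$
F_*=\min_{x\in Q_x}\min_{y\in Q_y}F(x,y),\qquad Q_x\subset\mathbb R^d,\quad Q_y\subset\mathbb R^n,\quad d\ll n. \tag{1}
$$
Here $F$ is jointly convex, and it is $L$-smooth and $\mu$-strongly convex in $y$. Put $\kappa=L/\mu$. They apply Vaidya's method in $x$ and obtain every cut from a run of the fast gradient method in $y$. This costs $\widetilde O(d)$ subgradients in $x$ and $\widetilde O(d\sqrt\kappa)$ gradients in $y$, and it stores $O(n+d^2)$ numbers.

The lower bounds for the two blocks taken separately are only $d$ and $\sqrt\kappa$. Kovalev, Gasnikov and Malinovsky [2] pointed out this gap and separated the complexities when both blocks are smooth and strongly convex. For the saddle-point analogue of (1), Fomin and Gasnikov [3] recently obtained $\widetilde O(d+\sqrt{d\kappa})$ gradients. Their argument uses concavity in the small block. For (1) with a nonsmooth small block, the product is the best published bound we know.

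A natural way to avoid solving each inner problem afresh is to keep cuts in the joint space of $(x,y)$. Every such cut contains a vector of length $n$, however, so $d$ cuts occupy $nd$ numbers. The combination of cutting planes and gradient steps proposed by Bubeck and Lee [4], for example, stores all past gradients. Such a cost can be unavoidable: in general nonsmooth convex optimization, optimal oracle complexity requires superlinear memory [5–7]. One might therefore expect the product $d\sqrt\kappa$ to be the price of storing few long vectors.

We prove that for randomized methods it is not. Our assumption is quadratic growth in $y$, stated as (4) below. It holds whenever the strong convexity comes from a regularizer on $y$, as in the learning problems of [1], but it does not follow from strong convexity of each slice $F(x,\cdot)$ alone. Under this assumption,
$$
\widetilde O(d)\ \text{subgradients in }x,\qquad \widetilde O(d+\sqrt\kappa)\ \text{gradients in }y,\qquad \widetilde O(n+d^2)\ \text{bits of memory}
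$$
suffice simultaneously (Theorem 5). Without the growth assumption, the same holds with $\kappa$ replaced by $LD^2/\varepsilon$, where $D$ is the radius of the feasible sets.

The method rests on two observations.

1. The cuts depend on the solution $y_*$ only through the linear functional that $y_*$ defines on the span of the gradients. After an embedding of this span with constant distortion, the functional is still represented by a vector of comparable norm. The cuts can thus be kept in dimension $\widetilde O(d)$.
2. The center of the sketched localization set cannot be converted back to a point of $\mathbb R^n$, so we query a different point. Either the answer still gives a central cut, or the gradient just received moves our point toward the center. One potential decreases in both cases.

Several ingredients are borrowed. The acceleration step adapts the proximal scheme of Monteiro and Svaiter [8] and linear coupling [9]. The long vector is updated as in the perceptron [10]. The sketch uses the randomized Hadamard transform [11], a union bound over computation paths [12], and a pseudorandom generator applied as by Indyk [13]. Sketches were used in [14] to save storage in a different way, by compressing a matrix variable.

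Section 2 collects the algorithms and facts that we use. Section 3 gives the problem statement and the results, including the case of a sum of functions. Section 4 contains an example. The proofs are in the Appendix.

## 2. Algorithms used

Norms without a subscript are Euclidean.

### 2.1. Fast gradient method

Let $g$ be convex and $L'$-smooth on $Q_y$, with minimizer $y_g$ and minimum $g_*$. We use the fast gradient method in the form given in [1, Algorithm 1] and [15]. It keeps two points $y^k,u^k\in Q_y$, initially equal, and computes one gradient per step. Its coefficients satisfy $A_0=0$ and $A_k\ge k^2/(4L')$. From any pair of points in $Q_y$, a step does not increase
$$
E_k=A_k\big(g(y^k)-g_*\big)+\tfrac12\|u^k-y_g\|^2. \tag{2}
$$

### 2.2. Center of gravity method

Let $z$ have a log-concave density. A point $\hat z$ of its support is called an *approximate center* if
$$
|\langle g,\hat z-\mathbb Ez\rangle|\le0.1\sqrt{\operatorname{Var}\langle g,z\rangle}\qquad\text{for all }g. \tag{3}
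$$
The center of gravity $\mathbb Ez$ is one such point. We need three known facts.

**(F1)** For $g\ne0$ we have $\Pr\{\langle g,\hat z-z\rangle\ge0\}\le3/4$. Indeed, every halfspace containing the mean has probability at least $1/e$, and a one-dimensional log-concave density of variance one is at most one [16].

**(F2)** Suppose $(x,w)$ has a density equal to $e^{-B\|w\|^2/2}$ times a log-concave function. Then
$$
\operatorname{Var}\langle s,w\rangle\le\|s\|^2/B,\qquad \mathbb Ee^{\langle s,w-\mathbb Ew\rangle}\le e^{\|s\|^2/(2B)}.
$$
The first bound follows from Prékopa's theorem and the Brascamp–Lieb inequality [17]. Applying it to all exponential tilts gives the second.

**(F3)** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [18].

### 2.3. Accelerated gradient method with variance reduction

**Theorem 1** ([19]). *Let $g$ be a $\lambda$-strongly convex average of $m$ convex smooth functions on $Q_y$, and let $L'$ be the average of their smoothness constants. The Varag method finds $y$ with $\mathbb Eg(y)-g_*\le\varepsilon'$ after $\widetilde O(m+\sqrt{mL'/\lambda})$ component gradients. The hidden factor is logarithmic in $m$, $1/\varepsilon'$ and the initial error. The method stores $O(1)$ vectors of length $n$.*

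### 2.4. Pseudorandom generator

**Theorem 2** ([20]). *For $\ell\le2^S$ there is a generator of $\ell$ bits from a seed of $O(S\log\ell)$ bits with the following property. Replacing uniform bits by its output changes the acceptance probability of any read-once branching program of width $2^S$ by at most $2^{-S}$. The generator runs in time polynomial in $S$ and $\ell$, and in space $O(S\log\ell)$.*

## 3. Problem statement and results

We make the following assumptions about (1).

- The sets $Q_x$ and $Q_y$ are known, compact and convex. They lie in balls of radius $D$ about the origin, and $Q_x$ has nonempty interior.
- The function $F$ is convex on $Q=Q_x\times Q_y$, and $\nabla_yF(x,\cdot)$ is $L$-Lipschitz for every $x$.
- A *$y$-call* returns $\nabla_yF(x,y)$. An *$x$-call* returns $F(x,y)$ and a vector $\partial_xF(x,y)$ such that $(\partial_xF,\nabla_yF)$ is a subgradient of $F$ on $Q$. The answers are fixed functions of the query. Both vectors have norm at most $G$, and $|F|\le GD$.
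- For some minimizer $(x_*,y_*)$ and some $0<\mu\le L$,
$$
F(x,y)-F_*\ge\frac\mu2\|y-y_*\|^2\qquad\text{on }Q. \tag{4}
$$

Condition (4) holds, in particular, if $F-\frac\mu2\|y\|^2$ is jointly convex. The constants $L,\mu,G,D$ are known.

**Definition** (cf. [5]). A method *uses $M$ bits of memory* if everything it carries from one oracle call to the next is a string of $M$ bits. The next query and the final output are functions of this string. The string may be updated by any computation on the old string, the oracle's answer and fresh random bits.

In particular, random bits that are used again must be stored.

Fix an accuracy $0<\varepsilon\le\mu D^2$ and a failure probability $\beta\in(0,1)$, and put
$$
K=2+n+d+\frac{GD+LD^2}{\varepsilon}+\frac1\beta,\qquad \Lambda=\ln K.
$$
The notation $\widetilde O$ hides powers of $\Lambda$. In the algorithms and proofs we rescale so that $D=\varepsilon=1$. Then $1\le\mu\le L\le K$ and $G\le K-2$. Set
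$$
B=\lceil d\ln(8K)\rceil,\qquad N=1100B,\qquad r=64N.
$$

*Rounding* means rounding each coordinate to a multiple of $K^{-C}$, where $C$ is a sufficiently large absolute constant. A point of $Q_x$ or $Q_y$ is *stored* as a rounded vector, which stands for its projection onto that set. Storing moves the point by at most $K^{1-C}$.

### 3.1. A sketch for adaptively chosen vectors

Our queries depend on earlier sketches, and hence so do the gradients. The usual guarantees for inputs fixed in advance therefore do not apply. A full random matrix is also too large to store. The next theorem addresses both difficulties.

**Theorem 3.** *There is a randomized procedure that receives vectors $b_1,\dots,b_N\in\mathbb R^n$ of norm at most $N$, one at a time, and returns sketches $s_t\in[-3N,3N]^r$ with $O(\Lambda)$ bits per coordinate. It stores $O(n+N^2\Lambda^2)$ bits and makes $O(n\log n)+N^{O(1)}$ operations per vector.*

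*Suppose that each $b_t$ is a function of $s_1,\dots,s_{t-1}$ and of randomness independent of the procedure. Then, with probability at least $1-K^{-3}$,*
$$
\Big\|\sum_t\alpha_tb_t\Big\|\le2\Big\|\sum_t\alpha_ts_t\Big\|+\frac14\|\alpha\|_\infty\quad\forall\alpha\in\mathbb R^N,
\qquad \|s_t\|\le2\|b_t\|+\frac1{8N}\quad\forall t. \tag{5}
$$

### 3.2. Cutting planes with one long vector

Consider the following game. In round $t$ the player proposes $(x_t,u_t)\in Q_x\times\mathbb R^n$. The opponent either quits or replies with rounded vectors $(a_t,b_t)\in\mathbb R^d\times\mathbb R^n$, subject to
$$
\|a_t\|\le17K,\qquad\sum_t\|b_t\|^2\le B^2. \tag{6}
$$
The opponent's moves may depend on the proposals so far and on its own independent randomness.

Call the replies *consistent* if there are a vector $u_*$ with $\|u_*\|\le1$ and a set $X_*\subset Q_x$ with $\operatorname{vol}X_*\ge e^{-B}\operatorname{vol}Q_x$ such that
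$$
\langle a_t,x_t-x\rangle+\langle b_t,u_t-u_*\rangle\ge1\qquad\text{for all }x\in X_*\text{ and all replies }t. \tag{7}
$$
The player's goal is to make the replies inconsistent.

**Algorithm 1 (sketched center of gravity method).** Start with $P=Q_x\times\mathbb R^r$, $u=0\in\mathbb R^n$ and $h=0\in\mathbb R^r$. For $t=1,\dots,N$:

1. If $P$ has zero volume, stop. Otherwise find an approximate center $\hat z=(\hat x,\hat w)$ of the distribution $\pi$ on $P$ with density proportional to $e^{-B\|w+h\|^2/2}$. If $\|\hat w\|>N$, stop. Otherwise store $\hat z$, with rounding, as $(x_t,w_t)$.
2. Propose $(x_t,u_t)$ with $u_t=u$. Receive $(a_t,b_t)$ and compute the sketch $s_t$ of $b_t$.
3. If $\langle b_t,u\rangle\le\langle s_t,w_t\rangle+\frac12$, make a *cut*:
$$
P:=P\cap\Big\{(x,w):\ \langle a_t,x_t-x\rangle+\langle s_t,w_t-w\rangle\ge\tfrac1{20}\Big\}.
$$
Otherwise make a *move*: $u:=u-b_t/B$ and $h:=h-s_t/B$.
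4. Discard $b_t$.

**Theorem 4.** *Algorithm 1 uses $O(n\Lambda+d^2\Lambda^4)$ bits. The probability that it reaches its end, by stopping or by completing round $N$, with consistent replies is at most $K^{-3}$.*

### 3.3. The main case

We now build an opponent from the oracle of $F$. Its replies remain consistent until the error has been halved. Put $\lambda=\mu B^2/400$.

**Algorithm 2 (one stage).** The input is a number $\Delta>1$, a stored point $\bar z\in Q$ and a rounded number $U$ with $F(\bar z)\le U\le F_*+\Delta$. Let $y^\circ$ be the $y$-part of the input point, and put $R=\sqrt{2\Delta/\mu}$ and $\delta=\Delta/(32N)$. Start Algorithm 1 with fresh randomness and repeat the following steps.

1. For the current proposal $(x_t,u_t)$, put
$$
c=(x_t,\,y^\circ+Ru_t),\qquad (x,v)=\Big(1-\frac1N\Big)\bar z+\frac1Nc.
$$
2. For $g(y)=F(x,y)+\frac\lambda2\|y-v\|^2$, find a stored point $\tilde y\in Q_y$ with
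$$
\max_{y\in Q_y}\langle\nabla g(\tilde y),\tilde y-y\rangle\le\delta. \tag{8}
$$
3. Make an $x$-call at $(x,\tilde y)$. Put $p=\partial_xF(x,\tilde y)$ and $q=\lambda(v-\tilde y)$, and define
$$
\ell(x',y')=F(x,\tilde y)+\langle p,x'-x\rangle+\langle q,y'-\tilde y\rangle-\delta,\qquad \eta=\ell(c)-U+\Delta/4.
$$
4. Store $(x,\tilde y)$ as $z'$, and let $U'$ be the rounding of $F(x,\tilde y)+\delta/2$. If $U'<U$, replace $(\bar z,U)$ by $(z',U')$.
5. If $\eta\ge\Delta/8$, reply to Algorithm 1 with the rounding of $(2p/\eta,\,2Rq/\eta)$. Otherwise the step is *idle*, and the proposal stays the same.

The stage ends when Algorithm 1 ends, when a reply would violate (6), or after $9N$ repetitions, whichever comes first.

**Approach 1 (main case).** Start from any stored point with $U=\lceil G\rceil$ and $\Delta=2\lceil G\rceil$. While $\Delta>1$, run Algorithm 2 and halve $\Delta$. Solve (8) by the fast gradient method with restarts and stored iterates. Return $\bar z$.

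**Theorem 5.** *Under the assumptions of this section, including (4), Approach 1 returns an $\varepsilon$-solution of (1) with probability at least $1-\beta$. It uses*
$$
O(d\Lambda^2)\ \ x\text{-calls},\qquad O\big(d\Lambda^3+\sqrt\kappa\,\Lambda^2\big)\ \ y\text{-calls},\qquad O(n\Lambda+d^2\Lambda^4)\ \text{ bits of memory}.
$$
*It computes $O(d\Lambda^2)$ approximate centers in dimension $O(d\Lambda)$, and $O(1)$ projections onto $Q_x$ and $Q_y$ per call. The remaining work is $O(n+d)$ operations per $y$-call and $O(n\log n)+(d\Lambda)^{O(1)}$ operations per $x$-call.*

**Corollary.** *Without assumption (4), an $\varepsilon$-solution can be found with probability at least $1-\beta$ using $\widetilde O(d)$ $x$-calls, $\widetilde O(d+\sqrt{LD^2/\varepsilon})$ $y$-calls and $\widetilde O(n+d^2)$ bits.*

This is Theorem 5 applied to $F+\frac{\varepsilon}{2D^2}\|y\|^2$ with accuracy $\varepsilon/2$.

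**Remark 1 (optimality).** Lower bounds for both resources follow from functions of one block.

- Up to logarithms, even randomized methods need $d$ calls for nonsmooth minimization in $\mathbb R^d$ to high accuracy. They need $\sqrt\kappa$ calls for smooth strongly convex minimization when $n$ is large enough [21, 22].
- Let $F=\frac\mu2\|y-y_*\|^2$ with $y_*$ uniform in the ball of radius $D$, and let $\varepsilon\le\mu D^2/8$. Each possible output is correct for at most a $2^{-n}$ fraction of the ball. Success with probability $1/2$ therefore requires $n-1$ bits.
- For every fixed $\theta\in(0,1)$ and accuracy quasipolynomially small in $d$, a randomized method for Lipschitz convex minimization in $\mathbb R^d$ needs either $\Omega(d^{2-\theta})$ bits or $d^{1+\theta/6-o(1)}$ calls [7].

In these regimes the total number of calls in Theorem 5 is optimal up to logarithms. With that number of calls, neither exponent in $n+d^2$ can be lowered.

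**Remark 2.** The memory model does not charge for computing centers. We allow the error (3) so that a center can be replaced by an average of samples, as in the random-walk implementations of [16, 23]. We do not analyze a particular sampler.

### 3.4. Minimizing a sum of many functions

Let $F=\frac1m\sum_{i=1}^mF_i$ satisfy the same assumptions. Suppose that each $F_i$ is jointly convex and $L_i$-smooth in $y$, and put $L=\frac1m\sum_iL_i$. Add $m$ to $K$.

**Approach 2 (sum of functions).** Proceed as in Approach 1, but solve (8) by Varag.

**Theorem 6.** *Under these assumptions, including (4), Approach 2 returns an $\varepsilon$-solution with probability at least $1-\beta$. It makes $\widetilde O(md)$ $x$-calls and $\widetilde O(md+\sqrt{m\kappa})$ $y$-calls to the components. It stores $\widetilde O(n+d^2)$ bits and, in addition, the $O(1)$ vectors of Varag, whose arithmetic is taken to be exact.*

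## 4. Example

Consider the logistic regression model of [1], with a Gaussian prior on the block $y$:
$$
F(x,y)=\frac1m\sum_{i=1}^m\ln\big(1+e^{-t_i\langle(x,y),\,\xi_i\rangle}\big)+\frac1{\sigma^2}\|y\|^2.
$$
Here $\xi_i$ are the feature vectors and $t_i=\pm1$ are the labels. The loss is jointly convex, so (4) holds with $\mu=2/\sigma^2$. Up to logarithmic factors, the guarantees compare as follows.

| Method | Computations of $\partial_xF_i$ | Computations of $\nabla_yF_i$ | Storage besides the data |
|---|---|---|---|
| Vaidya's method with Varag [1] | $md$ | $md+d\sqrt{m\kappa}$ | $n+d^2$ |
| Approach 2 | $md$ | $md+\sqrt{m\kappa}$ | $n+d^2$ |

For $\kappa\ge md^2$, the number of gradients in $y$ falls by a factor of order $d$. This is a comparison of asymptotic bounds. Our constants are large, and we report no numerical experiments.

## 5. Conclusion

For convex min-min problems with smoothness and quadratic growth in the large block, the costs of the two blocks can be made to add, up to logarithms, in essentially the memory of the nested scheme. For randomized methods there is thus essentially no tradeoff between oracle calls and the number of stored long vectors.

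Two restrictions remain. First, the method is randomized, and we do not know whether a deterministic method can achieve the same pair of bounds. Second, if only the slices $F(x,\cdot)$ are strongly convex, we obtain the bound of the Corollary but not that of Theorem 5.

## Appendix

### Proof of Theorem 3

Fix the external randomness. A *transcript* $(s_1,\dots,s_N)$ then determines all the inputs, so (5) is a property of the transcript.

Put $\zeta=1/(8Nr)$. All output coordinates will be multiples of $\zeta$ in $[-3N,3N]$. There are therefore at most $2^{S_0}$ transcripts, where $S_0=O(N^2\Lambda)$. Put $\beta_0=K^{-3}/4$.

*Step 1: an ideal procedure.* Pad the inputs with zeros so that $n$ is a power of two. Let $H$ be the Hadamard matrix with entries $\pm1$, and let $\Sigma$ be a diagonal matrix of independent random signs. Choose independent uniform indices $i_1,\dots,i_J$ and define
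$$
Tb=J^{-1/2}\big((H\Sigma b)_{i_1},\dots,(H\Sigma b)_{i_J}\big).
$$
Let $\Gamma$ be an $r\times J$ matrix with independent $\mathcal N(0,1/r)$ entries. The ideal procedure returns
$$
s_t=\zeta\big\lfloor\Gamma Tb_t/\zeta+\omega_t\big\rfloor,
$$
clipped to $[-3N,3N]^r$. Here $\omega_t$ is a fresh uniform vector in $[0,1)^r$.

Fix a unit vector $b$ and $\delta_0\in(0,1/2)$. The squares of the coordinates of $H\Sigma b$ have average one. By Hoeffding's inequality, they are all at most $2\ln(4n/\delta_0)$, except with probability $\delta_0/2$. Applying the same inequality to the random indices shows that $J=O(\ln^3(n/\delta_0))$ suffices for
$$
\Pr\big\{\big|\|Tb\|^2-1\big|>1/20\big\}\le\delta_0.
$$
The unit sphere of a subspace of dimension at most $N$ has a $1/4$-net with at most $9^N$ points. The norm of a quadratic form on the subspace is at most twice its largest absolute value on the net. Take $\delta_0=\beta_09^{-N}2^{-S_0}$, so that $J=N^{O(1)}$. With probability at least $1-\beta_0$,
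$$
0.9\|b\|^2\le\|Tb\|^2\le1.1\|b\|^2 \tag{9}
$$
holds on the span of the inputs of *every* transcript.

Fix such a $T$ and all the $\omega_t$. Apply Gram–Schmidt orthogonalization to $Tb_1,Tb_2,\dots$, obtaining $e_1,e_2,\dots$. Each new $e_j$ is determined by $\Gamma e_1,\dots,\Gamma e_{j-1}$ and is orthogonal to the earlier vectors. Conditionally on the past, $\Gamma e_j$ therefore has distribution $\mathcal N(0,I/r)$.

After adding independent columns if necessary, these vectors form an $r\times N$ matrix with independent Gaussian entries. Since $r=64N$, its singular values lie in $[3/4,5/4]$, except with probability $2e^{-N/2}\le\beta_0$ [24]. Together with (9), this gives
$$
\tfrac12\|b\|\le\|\Gamma Tb\|\le2\|b\|\qquad\text{on }\operatorname{span}(b_1,\dots,b_N).
$$
In this event no clipping occurs, and $\|s_t-\Gamma Tb_t\|\le\zeta\sqrt r\le1/(8N)$. Both inequalities in (5) follow.

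*Step 2: finite precision.* Generate each entry of $\Gamma$ and $\omega_t$ from $O(\Lambda)$ random bits, using a discretized quantile function. Compute $\Gamma Tb_t$ as a sum of $J$ rounded vectors, one for each column of $\Gamma$.

For any fixed $C'$, sufficient precision allows a coupling with the ideal procedure such that, except with probability $K^{-C'}$, the arguments of the floor function differ by at most $K^{-C'}$ whenever the inputs agree. Since $\omega_t$ is uniform and fresh, each ideal argument is that close to an integer with probability at most $2K^{-C'}$. There are $Nr$ arguments. For large $C'$, the two transcripts thus coincide except with probability $\beta_0$.

*Step 3: a short seed.* Fix $\Sigma$, the $\omega_t$ and a transcript. The vectors $H\Sigma b_t$ are then fixed. The transcript occurs exactly when the procedure maps each of these fixed inputs $b_t$ to the prescribed $s_t$.

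This event is decided by a read-once branching program. The program reads $i_1$, the first column of $\Gamma$, then $i_2$, the second column, and so on. It keeps the $Nr$ partial sums for all the inputs at once, so its width is $2^{O(N^2\Lambda)}$.

Apply Theorem 2 with $S=O(N^2\Lambda)$ large enough for this width and for $2^{S_0-S}\le\beta_0$. Use the generator to produce both the indices and $\Gamma$. Summing over transcripts, the probability of (5) changes by at most $\beta_0$. The total failure probability is at most $4\beta_0=K^{-3}$.

The final procedure stores $\Sigma$ and a seed of $O(N^2\Lambda^2)$ bits. For each input it performs one fast Hadamard transform and regenerates the indices and columns from the seed. ∎

### Proof of Theorem 4

By (6), $\|u\|\le\sum_t\|b_t\|/B\le\sqrt N$ at all times. The vector $Bu$ is a sum of rounded vectors, so it takes $O(n\Lambda)$ bits. The set $P$ and the vector $h$ are described by the types of the rounds and by the vectors $a_t,s_t,x_t,w_t$, which take $O(N^2\Lambda)$ bits. Theorem 3 and $N=O(d\Lambda)$ give the memory bound.

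The inputs $b_t$ depend on the randomness of the sketch only through its earlier outputs. If the game ends early, pad the sequence with zero vectors. By Theorem 3, (5) holds with probability at least $1-K^{-3}$. Assume that it holds and that the replies are consistent. We show that the algorithm cannot have reached its end.

From (5) and (6),
$$
\sum_t\|s_t\|^2\le5B^2,\qquad\|h\|^2\le5N. \tag{10}
$$
Let $\gamma$ be the product of the uniform distribution on $Q_x$ and $\mathcal N(0,I/B)$ on $\mathbb R^r$. Define the potential
$$
Z=e^{B\|u\|^2/2}\int_Pe^{-B\langle h,w\rangle}\,d\gamma(x,w).
$$
Initially $Z=1$. The distribution $\pi$ is the measure under the integral, normalized.

*Step 1: the potential decreases.* Rounding is fine enough that $\|(a_t,s_t)\|\,\|(x_t,w_t)-\hat z\|\le1/20$. A cut therefore retains only points $z$ with $\langle(a_t,s_t),\hat z-z\rangle\ge0$, and it retains nothing if $(a_t,s_t)=0$. By (F1), it multiplies $Z$ by at most $3/4<e^{-1/4}$.

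For a move, (F2) gives
$$
\ln\frac{Z_{\rm new}}Z=-\langle b_t,u\rangle+\frac{\|b_t\|^2}{2B}+\ln\mathbb E_\pi e^{\langle s_t,w\rangle}
\le-\langle b_t,u\rangle+\langle s_t,\mathbb E_\pi w\rangle+\frac{\|b_t\|^2+\|s_t\|^2}{2B}.
$$
By (3) and (F2),
$$
\langle s_t,\mathbb E_\pi w-w_t\rangle\le\frac1{20}+\frac{\|s_t\|}{10\sqrt B}\le\frac1{10}+\frac{\|s_t\|^2}{20B}.
$$
A move is made only when $\langle b_t,u\rangle>\langle s_t,w_t\rangle+1/2$. Hence
$$
\ln\frac{Z_{\rm new}}Z\le-0.4+\frac{\|b_t\|^2+1.1\|s_t\|^2}{2B}.
$$
By (6) and (10), after $t$ rounds we have
$$
\ln Z\le-t/4+4B. \tag{11}
$$

*Step 2: a representative of $u_*$ in the sketch space.* By (5), for every $\alpha$,
$$
\sum_t\alpha_t\langle b_t,u_*\rangle\le2\Big\|\sum_t\alpha_ts_t\Big\|+\frac14\|\alpha\|_\infty.
$$
The right side is the support function of the compact convex set
$$
\big\{(\langle s_t,w\rangle)_t+e:\ \|w\|\le2,\ \|e\|_1\le1/4\big\}.
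$$
The vector $(\langle b_t,u_*\rangle)_t$ thus belongs to this set. In other words, there is $w_*$ with
$$
\|w_*\|\le2,\qquad\sum_t\big|\langle s_t,w_*\rangle-\langle b_t,u_*\rangle\big|\le\frac14. \tag{12}
$$

*Step 3: the potential stays large.* In a round with a cut, the cut condition, (7) and (12) give, for $x\in X_*$,
$$
\langle a_t,x_t-x\rangle+\langle s_t,w_t-w_*\rangle\ge1-\frac12-\frac14=\frac14.
$$
Consequently $P$ always contains $X_*\times(w_*+W)$, where
$$
W=\{\xi:\ |\langle s_t,\xi\rangle|\le1/5\text{ for all }t\}.
$$

A standard normal variable lies in $[-a,a]$ with probability at least $e^{-2/a^2}$. For $a\ge\sqrt2$ this follows from Chebyshev's inequality. For $a<\sqrt2$ the probability is at least $0.29a$, whereas $e^{-2/a^2}\le a^2/(2e)\le0.27a$. By (F3) and (10), the $\mathcal N(0,I/B)$-measure of $W$ is at least
$$
\exp\Big(-\frac{50}B\sum_t\|s_t\|^2\Big)\ge e^{-250B}.
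$$

Substitute $w=w_*+\xi$ in the integral defining $Z$. Since $W$ is symmetric, Jensen's inequality removes the terms of the exponent that are linear in $\xi$. We obtain
$$
\ln Z\ge\frac B2\|u\|^2-B\langle h,w_*\rangle-\frac B2\|w_*\|^2-250B-B.
$$
The vectors $-Bu$ and $-Bh$ are the sums of $b_t$ and of $s_t$ over the same rounds. So (12) gives $B\langle h,w_*\rangle\le B\langle u,u_*\rangle+1/4$. Also $\frac12\|u\|^2-\langle u,u_*\rangle\ge-\frac12$. At all times, therefore,
$$
\ln Z\ge-254B. \tag{13}
$$

*Step 4: the algorithm does not end.* By (11) and (13), at most $1032B<N$ rounds are completed. By (13), $P$ has positive volume. It remains to exclude $\|\hat w\|>N$.

The distribution $\pi$ is obtained by conditioning $\mathrm{Unif}(Q_x)\times\mathcal N(-h,I/B)$ on $P$. This event has probability
$$
p_0=Ze^{-B(\|u\|^2+\|h\|^2)/2}\ge e^{-254B-3BN}.
$$
For every $s$, Jensen's inequality gives $e^{\langle s,\mathbb E_\pi w+h\rangle}\le e^{\|s\|^2/(2B)}/p_0$. Optimizing over $s$ yields
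$$
\|\mathbb E_\pi w+h\|^2\le\frac2B\ln\frac1{p_0}\le7N.
$$
With (3), (F2) and (10), we get $\|\hat w\|\le\sqrt{7N}+\sqrt{5N}+0.1<N$. ∎

### Proof of Theorem 5

*Step 1: one repetition in Algorithm 2.* Condition (8) states that
$$
\langle\nabla_yF(x,\tilde y),y'-\tilde y\rangle\ge\langle q,y'-\tilde y\rangle-\delta\qquad\text{for all }y'\in Q_y.
$$
The subgradient inequality then gives $\ell\le F$ on $Q$.

Since $F$ is Lipschitz, sufficiently fine rounding ensures $F(z')\le U'\le F(x,\tilde y)+\delta$. Thus the relation $F(\bar z)\le U$ is preserved. Let $U$ and $U^+$ denote the values before and after the update, so that $U^+\le U'$. Then
$$
\ell(x,v)=F(x,\tilde y)+\frac{\|q\|^2}\lambda-\delta\ge U^++\frac{\|q\|^2}\lambda-2\delta.
$$
On the other hand, $\ell$ is affine and $\ell(\bar z)\le U$ before the update, so $\ell(x,v)\le U+(\ell(c)-U)/N$. Combining the two bounds,
$$
\frac{\|q\|^2}\lambda\le U-U^++\frac{\eta-\Delta/4}N+\frac\Delta{16N}. \tag{14}
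$$

*Step 2: a stage halves the error.* Suppose that the input of the stage is valid, but that $U>F_*+\Delta/2$ at its end. This inequality then holds throughout the stage, and the total decrease of $U$ is less than $\Delta/2$.

By (14), an idle step decreases $U$ by more than $\Delta/(16N)$. Hence there are fewer than $8N$ idle steps.

There are at most $N$ other steps, and in each of them $\eta\ge\Delta/8$. Dividing (14) by $\eta^2$ and summing over these steps gives
$$
\sum\frac{\|q\|^2}{\eta^2}\le\lambda\left[\Big(\frac\Delta2+\frac\Delta{16}\Big)\frac{64}{\Delta^2}+\frac8\Delta\right]=\frac{44\lambda}\Delta.
$$
Therefore
$$
\sum\|2Rq/\eta\|^2\le352\lambda/\mu=0.88B^2,\qquad\|2p/\eta\|\le16K.
$$
After rounding, (6) is never violated. Since there are fewer than $8N$ idle steps, Algorithm 1 reaches its end within the $9N$ repetitions.

We check that its replies are consistent. Put $u_*=(y_*-y^\circ)/R$. By (4), $\|u_*\|\le1$. Put
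$$
X_*=x_*+\frac1{8K}(Q_x-x_*).
$$
Its volume is at least $e^{-B}\operatorname{vol}Q_x$. For $x'\in X_*$,
$$
\ell(x',y_*)\le F(x',y_*)\le F_*+\frac14\le U-\frac\Delta4.
$$
It follows that
$$
\langle p,x_t-x'\rangle+\langle Rq,u_t-u_*\rangle=\ell(c)-\ell(x',y_*)\ge\eta.
$$
Before rounding, the reply thus satisfies (7) with $2$ on the right side. Since $\|x_t-x'\|\le2$ and $\|u_t-u_*\|\le\sqrt N+1$, it satisfies (7) after rounding.

By Theorem 4, this situation has probability at most $K^{-3}$. There are at most $\lceil\log_2(2K)\rceil\le K$ stages. All of them succeed with probability at least $1-K^{-2}\ge1-\beta/2$, and then the output satisfies $F(\bar z)\le F_*+1$.

*Step 3: the auxiliary problem.* The function $g$ is $\lambda$-strongly convex and $L'$-smooth, where $L'=L+\lambda$. Since $\|v\|\le1+R\sqrt N$, its gradient on $Q_y$ is bounded by $K^{O(1)}$.

Suppose that $g(\tilde y)-g_*\le\varepsilon'\le1$. For $y\in Q_y$ and $\theta\in[0,1]$, smoothness gives
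$$
g_*\le g(\tilde y)-\theta\langle\nabla g(\tilde y),\tilde y-y\rangle+2L'\theta^2.
$$
Taking $\theta=\sqrt{\varepsilon'}$ bounds the left side of (8) by $(1+2L')\sqrt{\varepsilon'}$. An accuracy $\varepsilon'=K^{-O(1)}$ therefore suffices.

Storing the two iterates of the fast gradient method increases (2) by at most $K^{O(1)-C}$ per step, where the $O(1)$ does not depend on $C$. After $k=\lceil4\sqrt{L'/\lambda}\rceil$ steps we have $A_k\ge4/\lambda$, and strong convexity gives
$$
g(y^k)-g_*\le\tfrac14\big(g(y^0)-g_*\big)+K^{O(1)-C}.
$$
For large $C$, accuracy $\varepsilon'$ is reached after $O(\Lambda)$ restarts. One auxiliary problem thus takes $O((1+\sqrt\kappa/B)\Lambda)$ $y$-calls and $O(n\Lambda)$ bits.

*Step 4: totals.* There are $O(\Lambda)$ stages with at most $9N=O(B)$ repetitions each. This gives $O(B\Lambda)$ $x$-calls and $O((B+\sqrt\kappa)\Lambda^2)$ $y$-calls, where $B=O(d\Lambda)$.

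Besides the state of Algorithm 1, the method stores $\bar z$, $y^\circ$, $U$, the two inner iterates and some counters. The points $c$ and $(x,v)$ are recomputed from these. The vectors $p$ and $q$ are processed immediately after the $x$-call and then discarded. The bounds on memory and on operations now follow from Theorems 3 and 4. ∎

### Proof of Theorem 6

Apply Theorem 1 to the components $F_i(x,\cdot)+\frac\lambda2\|\cdot-v\|^2$, with expected accuracy $K^{-C''}$ for a large constant $C''$. Store the output. By Markov's inequality and Step 3 of the preceding proof, all $O(B\Lambda)$ auxiliary problems satisfy (8), except with probability $\beta/2$.

The randomness of Varag is independent of that of Algorithm 1, so Theorem 4 still applies. By Steps 1 and 2 of the preceding proof, the total failure probability is at most $\beta$.

Each auxiliary problem takes $\widetilde O(m+\sqrt{m\kappa}/B)$ component gradients. Each $x$-call to $F$ takes $m$ component calls, which are summed in $d+1$ accumulators. These sums may be kept with rounding, since an error of $K^{O(1)-C}$ in the value and in $p$ is absorbed by solving (8) with $\delta/2$ in place of $\delta$. The sums are known to be at most $mK$ in absolute value, so keeping them modulo a number of order $mK$ takes $O(d\Lambda)$ bits. Multiplying the costs by $O(B\Lambda)$ gives the stated counts. ∎

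## References

1. Gladin E., Alkousa M., Gasnikov A. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Autom. Remote Control* 82(10), 2021. arXiv:2102.00584.
2. Kovalev D., Gasnikov A., Malinovsky G. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439.
3. Fomin I., Gasnikov A. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
4. Bubeck S., Lee Y.T. Black-box optimization with a politician. ICML, 2016. arXiv:1602.04847.
5. Woodworth B., Srebro N. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
6. Marsden A., Sharan V., Sidford A., Valiant G. Efficient convex optimization requires superlinear memory. COLT, 2022.
7. Chen X., Peng B. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.
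8. Monteiro R., Svaiter B. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23(2), 2013.
9. Allen-Zhu Z., Orecchia L. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS, 2017.
10. Novikoff A. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
11. Ailon N., Chazelle B. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39(1), 2009.
12. Ben-Eliezer O., Jayaram R., Woodruff D., Yogev E. A framework for adversarially robust streaming algorithms. *J. ACM* 69(2), 2022.
13. Indyk P. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53(3), 2006.
14. Yurtsever A., Udell M., Tropp J., Cevher V. Sketchy decisions: convex low-rank matrix optimization with optimal storage. AISTATS, 2017.
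15. Gasnikov A., Tyurin A. Fast gradient descent for convex minimization problems with an oracle producing a $(\delta,L)$-model of function at the requested point. *Comput. Math. Math. Phys.* 59(7), 2019.
16. Lovász L., Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30(3), 2007.
17. Brascamp H., Lieb E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22(4), 1976.
18. Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
19. Lan G., Li Z., Zhou Y. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.
20. Nisan N. Pseudorandom generators for space-bounded computation. *Combinatorica* 12(4), 1992.
21. Nemirovski A., Yudin D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
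22. Woodworth B., Srebro N. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
23. Bertsimas D., Vempala S. Solving convex programs by random walks. *J. ACM* 51(4), 2004.
24. Davidson K., Szarek S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.
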